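\documentclass[11pt,leqno]{article}
\usepackage{amsthm,amsmath,amsfonts}
\def\R{{\mathbb R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Pathwise Proof of the Verification Theorem for Harvesting with Density-dependent Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Alvarez, Lungu and \O{}ksendal for multi-dimensional harvesting with nonincreasing prices. Once the value of the stock at the current price is subtracted from the candidate value function, both parts of the theorem follow from one pathwise identity and one gradient inequality.

We also state three conditions which the original argument needs but does not list: the expected yield is well defined, jumps can be traversed monotonically inside the survival set, and, for the optimality part, the candidate is locally uniformly integrable. The theorem is false if any one of them is omitted. All three hold when the prices are nonnegative, the survival set is convex and the candidate is bounded on bounded sets.
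\end{abstract}

\section{Introduction}

A harvester of randomly fluctuating populations can lose value in three ways. First, the stock may be left standing where its growth does not pay for the wait. Second, it may be sold gradually at a price below its marginal value. Third, it may be sold in a lump for less than the lump is worth. A verification theorem says that a function for which all three losses are nonnegative bounds the expected yield, and that a strategy which avoids them and leaves no value behind is optimal.

For one population with a state-dependent price, a theorem of this kind is due to Alvarez \cite{A}. For interacting populations with density-independent prices it is due to Lungu and \O{}ksendal \cite{LO}. The common generalization is the main result, Theorem~2.1, of \cite{ALO}. Related theorems allow regime switching \cite[Theorem~2.1]{SSZ} or seeding \cite[Theorem~2.10]{HTPY}. The proof in \cite{ALO} takes expectations at the outset and estimates gradual and lump harvesting separately. It writes each jump of the candidate as a line integral, bounds this by a line integral of the prices, bounds that in turn by the revenue, and then reassembles the yield. The one-dimensional proof in \cite{SSZ} has the same steps, with an intermediate point in place of the curve.

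In this paper we freeze the price at its current value $q$ and work with $h(z)=\varphi(t,z)-q\cdot z$, where $\varphi$ is the candidate. The hypotheses give $\nabla h\geq0$ below the current state, and this one inequality covers both kinds of harvesting. The prices are never integrated along a jump, and no auxiliary curve or point appears under an expectation. The optimality part needs no second computation, because its hypotheses say that the three losses vanish.

The saving is in the route; the tools are still It\^o's formula and localization. Viewing value plus revenue as a local supermartingale is the classical martingale optimality principle (cf.\ \cite{DV}). For control costs that do not depend on the state, the same pathwise remainder appears in \cite[Theorem~3.1]{BF}. Localization inside the survival set is standard; see \cite[Lemma~3.2]{S} for one population with unit price.

In Section~2 we prove the theorem (Theorem~2.1) under the three conditions named in the abstract, labelled (H1)--(H3), with terminal values read as left limits. In Section~3 we show that the statement printed in \cite{ALO} fails without each of these provisos. In Section~4 we show that (H3) follows from the conclusion of the theorem, so that assuming it loses nothing. The proof in Section~2 does not depend on the later sections.

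\section{The main result}

We use the model of \cite{ALO}. Inequalities between vectors, and positive and negative parts of vectors, are taken componentwise. The symbol $\nabla$ denotes the gradient in the space variable.

Let $U\subset\R^n$ be open, let $0<T_0\leq\infty$, and put $S=(0,T_0)\times U$. Let $B$ be an $m$-dimensional Brownian motion with its augmented filtration, and let $b:\R^{1+n}\to\R^n$ and $\sigma:\R^{1+n}\to\R^{n\times m}$ be continuous. Fix $(s,x)\in S$. A {\em harvesting strategy\/} is an adapted, right-continuous, nondecreasing $\R^n$-valued process $\gamma(t)$, $t\geq s$, with $\gamma(s^-)=0$. The harvested populations satisfy
\begin{equation}\label{sde}
dX(t)=b(t,X(t))\,dt+\sigma(t,X(t))\,dB(t)-d\gamma(t),\qquad X(s^-)=x.
\end{equation}
We write $Y(t)=(t,X(t))$ and $T=\inf\{t\geq s;\ Y(t)\notin S\}$.

Let $\Gamma$ be the set of strategies for which \eqref{sde} has a unique, non-exploding strong solution up to time $T$, with $T>s$ and $Y(t^-)\in S$ for $s\leq t<T$. The last requirement ensures that the price below is defined. Our proof treats one strategy at a time, so it applies equally to any subclass of $\Gamma$, such as the one in \cite{ALO} where $X(T)\in U$ is also required.

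The {\em price\/} is a locally bounded Borel function $\pi:S\to\R^n$. (In \cite{ALO} it is continuous and bounded below.) The current price and the accumulated revenue are
\[
q(t)=\pi(t,X(t^-)),\qquad G(t)=\int_{[s,t]\cap[s,T)}q(u)\cdot d\gamma(u).
\]
The expected yield and the {\em value function\/} are
\begin{equation}
J^{(\gamma)}(s,x)=E[G(T)],\qquad \Phi(s,x)=\sup_{\gamma\in\Gamma}J^{(\gamma)}(s,x).
\end{equation}
A harvest at time $T$ earns nothing. Accordingly, as in the proof in \cite{ALO}, terminal values are taken from the left: for a function $\varphi$ on $S$ we put $\varphi(Y(T))=\limsup_{t\uparrow T}\varphi(Y(t))$.

We assume that every strategy under consideration has the following properties.
\begin{itemize}
\item[(H1)] At least one of $E\int_{[s,T)}q^+\cdot d\gamma$ and $E\int_{[s,T)}q^-\cdot d\gamma$ is finite.
\item[(H2)] Almost surely, at each jump time $t<T$ there is a $C^1$ curve in $U$ from $X(t)$ to $X(t^-)$ whose coordinates are nondecreasing.
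\end{itemize}

\paragraph{Remark}
Condition (H1) says that the expected yield exists as a Lebesgue integral. Condition (H2) is assumed in the course of the proof in \cite{ALO}, at formula (2.21) there.
\bigskip

For $\varphi\in C^2(S)$ put
\[
L\varphi=\frac{\partial\varphi}{\partial t}+b\cdot\nabla\varphi
+\tfrac12\sum_{i,j=1}^n(\sigma\sigma^\top)_{ij}\frac{\partial^2\varphi}{\partial x_i\partial x_j},
\qquad
M(t)=\int_s^t(\sigma^\top\nabla\varphi)(Y(u))\cdot dB(u),
\]
and let $\gamma^{(c)}$ be the continuous part of $\gamma$. For $t<T$ the path of $Y$ on $[s,t]$ lies in a compact subset of $S$. Since $\gamma$ has finite variation, It\^o's formula \cite[Theorem~II.33]{P} reads
\begin{equation}\label{ito}
\begin{split}
\varphi(Y(t))={}&\varphi(s,x)+M(t)+\int_s^tL\varphi(Y(u))\,du\\
&-\int_s^t\nabla\varphi(Y(u))\cdot d\gamma^{(c)}(u)
+\sum_{s\leq u\leq t}\big\{\varphi(Y(u))-\varphi(Y(u^-))\big\}.
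\end{split}
\end{equation}

\begin{theorem}\label{main}
Assume (H1), (H2) and that the prices are nonincreasing:
\begin{equation}\label{mono}
\pi(t,y)\geq\pi(t,z)\qquad\hbox{whenever $(t,y),(t,z)\in S$ and $y\leq z$}.
\end{equation}
{\bf a)} Let $\varphi\in C^2(S)$ be nonnegative and satisfy
\begin{itemize}
\item[(i)] $\nabla\varphi\geq\pi$ on $S$,
\item[(ii)] $L\varphi\leq0$ on $S$.
\end{itemize}
Then $\varphi\geq\Phi$ on $S$.
\medskip

\noindent
{\bf b)} Let $D$ be the set of points of $S$ where $\partial\varphi/\partial x_i>\pi_i$ for all $i$. Suppose in addition that
\begin{itemize}
\item[(iii)] $L\varphi=0$ on $D$,
\end{itemize}
and that a strategy $\hat\gamma\in\Gamma$, with state process $Y$ started at $(s,x)$, satisfies
\begin{itemize}
\item[(iv)] $Y(t)\in\bar D$ for $s\leq t<T$;
\item[(v)] $\big(\frac{\partial\varphi}{\partial x_i}-\pi_i\big)(Y(t))\,d\hat\gamma_i^{(c)}(t)=0$ on $[s,T)$, for $1\leq i\leq n$;
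\item[(vi)] $\varphi(Y(t))-\varphi(Y(t^-))=-\pi(Y(t^-))\cdot\Delta\hat\gamma(t)$ at each jump time $t\in[s,T)$;
\item[(vii)] $E[\varphi(Y(T_R))]\to0$ as $R\to\infty$, where $T_R=T\wedge R\wedge\inf\{t>s;\ |X(t)|\geq R\}$;
\item[(H3)] for each large $R$, the variables $\varphi(Y(\tau))$, with $\tau$ a stopping time in $[s,T_R]$, are uniformly integrable.
\end{itemize}
Then $\varphi(s,x)=\Phi(s,x)$ and $\hat\gamma$ is optimal. If there is such a strategy for every starting point, then $\varphi=\Phi$ on $S$.
\end{theorem}

\begin{proof}
Fix $\gamma\in\Gamma$ and put $h_u(z)=\varphi(u,z)-q(u)\cdot z$. Since $\Delta X=-\Delta\gamma$, adding $G(t)$ to \eqref{ito} gives, for $t<T$,
\begin{equation}\label{id}
\varphi(Y(t))+G(t)+A(t)=\varphi(s,x)+M(t),
\end{equation}
where
\[
A(t)=-\int_s^tL\varphi(Y(u))\,du+\int_s^t\nabla h_u(X(u))\cdot d\gamma^{(c)}(u)
+\sum_{s\leq u\leq t}\big\{h_u(X(u^-))-h_u(X(u))\big\}.
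\]
By (i) and \eqref{mono},
\begin{equation}\label{key}
\nabla h_u(z)\geq\pi(u,z)-\pi(u,X(u^-))\geq0\qquad\hbox{for $z\in U$, $z\leq X(u^-)$}.
\end{equation}
This holds at $z=X(u)$ and along the curve in (H2). Together with (ii), it shows that each of the three terms of $A$ is nonnegative and nondecreasing.

Choose bounded open sets $S_k\uparrow S$ with $\bar S_k\subset S$, and let $\tau_k=\inf\{t\geq s;\ Y(t)\notin S_k\}$. Every $t<T$ satisfies $t\leq\tau_k$ for large $k$. The time $\tau_k$ is bounded, and so are all integrands before $\tau_k$. Hence for each stopping time $\tau$ in $[s,\tau_k]$ we have $E[M(\tau)]=0$, and \eqref{id} holds at $\tau$ (with left limits if $\tau=T$).
\medskip

\noindent
{\bf a)} Since $\varphi\geq0$ and $A\geq0$, \eqref{id} gives $E[G(\tau_k)]\leq\varphi(s,x)$. By (H1) and monotone convergence, applied to $q^+$ and to $q^-$, the left side tends to $J^{(\gamma)}(s,x)$.
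\medskip

\noindent
{\bf b)} For $\gamma=\hat\gamma$ the first term of $A$ vanishes by (iii), (iv) and the continuity of $L\varphi$. The second vanishes by (v), as $q(u)=\pi(Y(u))$ for all but countably many $u$. The third vanishes by (vi). Thus
\[
\varphi(s,x)=E[\varphi(Y(\tau_k\wedge T_R))]+E[G(\tau_k\wedge T_R)].
\]
Let $k\to\infty$. By (H3) the reverse Fatou lemma applies to the first term, and the second converges as in a). We get
\[
\varphi(s,x)\leq E[\varphi(Y(T_R))]+E[G(T_R)].
\]
By (vii) and (H1) the right side tends to $J^{(\hat\gamma)}(s,x)$ as $R\to\infty$. In view of a), this proves b).
\end{proof}

In the usual models the conditions (H1)--(H3) need no checking.

\begin{cor}
Let $U$ be convex, for instance an interval or an orthant, and let $\pi\geq0$ satisfy \eqref{mono}. Let $\varphi\in C^2(S)$ be nonnegative. Then (i) and (ii) imply $\varphi\geq\Phi$. If $\varphi$ is bounded on bounded subsets of $S$, then (i)--(vii) imply $\varphi(s,x)=\Phi(s,x)=J^{(\hat\gamma)}(s,x)$.
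\end{cor}

\begin{proof}
Here $q^-=0$, which gives (H1), and line segments give (H2). For $\tau\leq T_R$ we have $\varphi(Y(\tau))\leq C_R+\varphi(Y(T_R))$ with a constant $C_R$. By (vii) this bound is integrable for large $R$, which gives (H3).
\end{proof}

\section{Examples}

In this section we show that none of (H1)--(H3) can be omitted. In each of the three examples $T_0=\infty$, the set $U$ is open and connected, the price is constant, and the strategy we use keeps $X$ in $U$ forever. The hypotheses printed in the relevant part of \cite[Theorem~2.1]{ALO} are all satisfied.

\begin{example}\rm
({\em Part a) fails without (H1).}) Let $U=\{x\in\R^2;\ |x_1-x_2|<2\}$, $\pi=(1,-1)$ and
\[
dX_1=f(X_2)\,dB-d\gamma_1,\qquad dX_2=-d\gamma_2,
\]
where $f$ is smooth and $1$-periodic, with $f(0)=1$ and $f(\frac12)=0$. The set $U$ is convex, and $\varphi=2+x_1-x_2$ is positive and satisfies (i) and (ii).

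Start at the origin. Harvest one unit of the first population whenever $X_1-X_2$ reaches $1$, and one unit of the second whenever it reaches $-1$. Each harvest resets $X_1-X_2$ to $0$, and the successive values of the revenue form a simple symmetric random walk. This walk reaches $3$ almost surely. At that moment harvest a further half unit of each population, which earns nothing and freezes the system. Then $G(T)=3$ almost surely, whereas $\varphi(s,0)=2$.
\end{example}

\begin{example}\rm
({\em Part a) fails without (H2).}) Let $b=0$, $\sigma=0$, $\pi=(1,1)$ and
\[
U=(0,\infty)^2\setminus\{x;\ x_1+x_2=2,\ x_1\leq1\}.
\]
Put
\[
\varphi(t,x)=x_1+x_2-\big((1-x_1)^+\big)^3\,{\bf 1}_{\{x_1+x_2>2\}}.
\]
The last term vanishes near every point of $U$ on the line $x_1+x_2=2$, so $\varphi\in C^2(S)$. Moreover $\varphi\geq0$, $\nabla\varphi\geq(1,1)$ and $L\varphi=0$. At $x=(\frac12,2)$ we have $\varphi=\frac{19}{8}$. But a single jump from $x$ to $(\varepsilon,\varepsilon)$ earns $\frac52-2\varepsilon$, which is larger if $0<\varepsilon<\frac1{16}$.
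\end{example}

\begin{example}\rm
({\em Part b) fails without (H3).}) We use a classical strict local martingale. Let $U=(-\infty,0)$, $\pi=0$, $\hat\gamma=0$ and
\[
dX=-4\,dt-2\sqrt{|X|}\,dB.
\]
Then $-X$ is a squared Bessel process of dimension $4$. The equation has a unique strong solution, which never reaches $0$, and $-X(s+\cdot)$ has the law of $|a+W|^2$, where $W$ is a Brownian motion in $\R^4$ and $|a|^2=|x|$ \cite[Chapter~XI, \S1]{RY}.

The function $\varphi=1/|x|$ satisfies $\varphi'>0$ and $L\varphi=0$. Hence $D=S$ and (i)--(vi) hold. The density of $a+W(t)$ is at most $t^{-2}$, so
\[
E\big[|a+W(t)|^{-2}\big]\leq t^{-1}+t^{-2}\int_{|z|^2<t}|z|^{-2}\,dz=O(t^{-1}).
\]
For large $R$ it follows that $E[\varphi(Y(T_R))]\leq R^{-1}+E[|X(R)|^{-1}]\to0$, which is (vii). Nevertheless $\Phi=0<\varphi$.
\end{example}

\paragraph{Remark}
The terminal value in (vii) must also be taken from the left. Let $U=\R$, $T_0<\infty$, $b=\sigma=\pi=0$ and $\varphi=(x^+)^3$. Start at $x=1$ and harvest one unit at time $T=T_0$. Then (i)--(vi) hold and $\varphi$ vanishes at the state reached after this harvest, but $\Phi(s,1)=0<\varphi(s,1)$.

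\section{Discussion of the case of equality}

The identity \eqref{id} also describes the strategies which attain the bound in Theorem~\ref{main}~a). In particular, (H3) holds whenever the conclusion of part b) does.

\begin{prop}\label{conv}
Under the assumptions of Theorem~\ref{main}~a), let $\gamma\in\Gamma$ satisfy $J^{(\gamma)}(s,x)=\varphi(s,x)$. Then almost surely $L\varphi(Y(t))=0$ for all $t\in[s,T)$, and $\gamma$ satisfies (v), (vi), (vii) and (H3).
\end{prop}

\begin{proof}
The yield is finite, so by (H1) the variable $V=\int_{[s,T)}(q^++q^-)\cdot d\gamma$ is integrable. Hence $G(\tau_k)\to G(T)$ in $L^1$, and \eqref{id} gives
\[
E[\varphi(Y(\tau_k))+A(\tau_k)]=\varphi(s,x)-E[G(\tau_k)]\to0.
\]
Therefore all three terms of $A$ vanish on $[s,T)$. This gives (v), (vi) and, by right-continuity, $L\varphi(Y(t))=0$.

It also follows that $\varphi(s,x)+M(\tau_k)\to G(T)$ in $L^1$. By Doob's maximal inequality, the continuous martingales $\varphi(s,x)+M(\cdot\wedge\tau_k)$ converge in probability, uniformly on $[s,\infty]$, to $N(t)=E[G(T)\mid\mathcal F_t]$. So $N$ is continuous, $N(T)=G(T)$, and $\varphi(Y)=N-G$ on $[s,T)$. In particular $\varphi(Y(t))\to0$ as $t\uparrow T$, and
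\[
0\leq\varphi(Y(\tau))\leq E[V\mid\mathcal F_\tau]+V
\]
for every stopping time $\tau$ in $[s,T]$. These variables are thus uniformly integrable, and (H3) and (vii) follow.
\end{proof}

For example, consider the model of \cite[Example~3.1]{ALO}, where $T_0=\infty$, $U=(0,\infty)^2$ and
\[
dX_i=\mu_i\,dt+\sigma_i\,dB_i-d\gamma_i,\qquad \pi_i(t,x)=e^{-\rho t}\theta_ix_i^{-1/2},
\]
with $\rho,\theta_i,\mu_i>0$. Assume that $\mu_i^2\leq2\rho\sigma_i^2$ for $i=1,2$. The function $\varphi=2e^{-\rho t}(\theta_1\sqrt{x_1}+\theta_2\sqrt{x_2})$ satisfies $\nabla\varphi=\pi$ and
\[
L\varphi=-2\rho e^{-\rho t}\sum_{i=1}^2\theta_ix_i^{-3/2}
\Big[\Big(x_i-\frac{\mu_i}{4\rho}\Big)^2+\frac{2\rho\sigma_i^2-\mu_i^2}{16\rho^2}\Big]\leq0,
\]
with equality for at most one $x$. By Proposition~\ref{conv}, a strategy attaining $\varphi(s,x)$ would keep $X$ constant on $[s,T)$. This is impossible, because $T>s$ and the martingale part of $X_i$ has quadratic variation $\sigma_i^2(t-s)$. Hence $J^{(\gamma)}(s,x)<\varphi(s,x)$ for every $\gamma\in\Gamma$. In \cite[Theorem~3.2~a)]{ALO} the value $\varphi$ is obtained as the limiting yield of ``chattering'' strategies; the argument above confirms that no ordinary strategy attains it. For one population this phenomenon is discussed in \cite{A} and \cite{SSZ}.

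\end{document}
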